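# Polynomial-Time Approximation of Wasserstein Splines and Multi-Marginal Gaussian Mixture Flows, with Matching Conditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Interpolating $M$ snapshots of a population by trajectories of least acceleration leads to a linear program with $N^M$ variables, where $N$ is the number of points or Gaussian components per snapshot. For point clouds, this program defines the Wasserstein spline. For Gaussian mixtures, it is the training step of the multi-marginal flow of Rapakoulias et al. We approximate it in arbitrary dimension by plans with exact marginals. Let $J_{\mathrm{OT}}$ be its value. For point clouds, and for mixtures with one covariance per snapshot, error $\delta J_{\mathrm{OT}}$ takes time $N^{O(\log(1/\delta))}$ times a polynomial in the input size. For arbitrary covariances and unit time steps, error $\delta(J_{\mathrm{OT}}+V)$ takes $N^{O(\delta^{-1/2})}$ times a polynomial, where $V$ is the total variance of the components and the noise. Both exponents are optimal up to constant factors, the first under the Exponential Time Hypothesis and the second under its gap version. Exact computation of a Wasserstein spline is NP-hard with two points per snapshot. The algorithms extend to uniformly controllable and observable linear time-varying systems whose noise enters through the control channel. For such systems we also give fully polynomial schemes when the state dimension is fixed.

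## 1 Introduction and Background

Many experiments record a population at times $t_1<\dots<t_M$ without following any individual. A standard way to recover smooth trajectories from the snapshots $\rho_1,\dots,\rho_M$ on $\mathbb R^d$ is to solve

$$
\min_u\ \mathbb E\int_{t_1}^{t_M}|u_t|^2dt
\quad\text{s.t.}\quad
dx_t=v_t\,dt,\quad dv_t=u_t\,dt+\sqrt\epsilon\,dW_t,\quad x_{t_i}\sim\rho_i. \tag{1}
$$

We call these dynamics the *momentum model*. For $\epsilon=0$, problem (1) defines the Wasserstein spline (Chen et al., 2018; Benamou et al., 2019). For $\epsilon>0$, it is the multi-marginal momentum Schrödinger bridge (Chen et al., 2019).

Rapakoulias et al. (2025) treat mixtures $\rho_i=\sum_{k=1}^{N_i}\alpha_i^k\mathcal N(\mu_i^k,\Sigma_i^k)$. A sequence of *labels* $\mathbf k=(k_1,\dots,k_M)$ selects one component per snapshot. Let $J_{\mathbf k}$ be the value of (1) for the selected Gaussians. Their method solves

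$$
J_{\mathrm{OT}}=\min_{\lambda\ge0}\ J(\lambda),\qquad
J(\lambda)=\sum_{\mathbf k}\lambda_{\mathbf k}J_{\mathbf k},\qquad
\text{s.t.}\ \sum_{\mathbf k:\,k_i=k}\lambda_{\mathbf k}=\alpha_i^k\ \text{ for all }i,k. \tag{2}
$$

We call a feasible $\lambda$ a *plan*. Their Theorems 3 and 4 turn any plan into a feedback policy that matches every snapshot with energy at most $J(\lambda)$. If the components are points and $\epsilon=0$, then (2) is exactly the Wasserstein spline problem.

With $N_i\le N$, program (2) has up to $N^M$ variables, and each cost is itself the value of a convex program. Computing these costs is already the main expense in their experiment with $M=N=5$. Because velocities are unobserved, every pair of snapshots interacts, so algorithms for chain-structured transport do not apply directly. We ask whether the exponential dependence on $M$ can be removed without an exponential dependence on $d$.

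Our **main contributions** are as follows.

1. For point clouds, and for *tied* mixtures (those with $\Sigma_i^k$ independent of $k$), we find a plan within a factor $1+\delta$ of optimal in time $N^{O(\log(1/\delta))}$ times a polynomial in the input size. The dimension and observation times are arbitrary.
2. For arbitrary covariances and unit time steps, we obtain error $\delta(J_{\mathrm{OT}}+V)$ with exponent $O(\delta^{-1/2})$, where $V$ is defined in (4). Both results extend to linear time-varying systems satisfying Assumption A below. Under that assumption, fixed state dimension allows time polynomial in $1/\delta$.
3. When the dimension is part of the input, both exponents are optimal up to constants, under ETH and Gap-ETH respectively. Exact spline computation is NP-hard.
4. For general systems satisfying Assumption A, the term $V$ cannot be removed unless $\mathrm P=\mathrm{NP}$.

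The two exponents differ for a structural reason. The influence of a component's mean decays exponentially along the sequence. A covariance can store information in correlations that no snapshot reveals, and this influence can decay only polynomially.

## 2 Preliminaries

### 2.1 Linear Dynamics with Hidden States

We allow the dynamics in (1) to be replaced by

$$
dz_t=A_tz_t\,dt+B_t(u_t\,dt+\sqrt\epsilon\,dW_t),\qquad z=(x,v)\in\mathbb R^d\times\mathbb R^{n-d}, \tag{3}
$$

with bounded coefficients. Only the laws of $x_{t_i}$ are prescribed. Controls are adapted and may use independent randomness. Covariances may be singular if $\epsilon=0$, and are positive definite otherwise.

Let $\Phi_i$ and $G_i\succ0$ be the transition matrix and reachability Gramian on $[t_i,t_{i+1}]$. Put

$$
e_i(z,z')=(z'-\Phi_iz)^{\mathsf T}G_i^{-1}(z'-\Phi_iz),\qquad
\mathcal E(z)=\sum_{i<M}e_i(z_i,z_{i+1}).
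$$

For a block $I$ of consecutive indices, $\mathcal E_I$ keeps the terms with $i,i+1\in I$.

**Assumption A.** There are constants $\kappa\ge1$ and $\ell\le M$ such that:

- $G_i^{-1}$ and $\Phi_i^{\mathsf T}G_i^{-1}\Phi_i$ have operator norm at most $\kappa$;
- $\sum_{i\in I}|z_i|^2\le\kappa\big(\sum_{i\in I}|x_i|^2+\mathcal E_I(z)\big)$ for every $z$ and every block $I$ of length $\ell$.

These are uniform controllability and observability conditions. The momentum model with $t_i=i$ satisfies them with $\ell=2$ and an absolute constant $\kappa$. Indeed, the right side of the second condition is a positive definite form when $d=1$, and the coordinates decouple. Any equally sampled, controllable, time-invariant system whose sampled state is observable from $x$ satisfies them with constants independent of $M$.

The input consists of rational $\alpha_i^k,\mu_i^k,\Sigma_i^k,\Phi_i,G_i,\epsilon$, of total bit length $L$. We take $M\ge3$, $N\ge2$ and $0<\delta\le1/2$. Define

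$$
V_{\mathbf k}=\sum_i\operatorname{tr}\Sigma_i^{k_i}+\epsilon nM,\qquad
V=\sum_{i,k}\alpha_i^k\operatorname{tr}\Sigma_i^k+\epsilon nM. \tag{4}
$$

Every plan satisfies $\sum_{\mathbf k}\lambda_{\mathbf k}V_{\mathbf k}=V$.

### 2.2 Bridges through Gaussian Marginals

For a jointly Gaussian pair $(z,z')$ and $\eta>0$, set

$$
c_i^\eta(z,z')=\mathbb E\,e_i(z,z')-\eta\log\det\!\big((\eta G_i)^{-1}\operatorname{Cov}(z'\mid z)\big)-\eta n,
$$

and set $c_i^0=\mathbb E\,e_i$. The following reduction is standard.

**Proposition 1.** *Under Assumption A, $J_{\mathbf k}=Q(\mu_{\mathbf k})+J^\circ_{\mathbf k}$, where $\mu_{\mathbf k}=(\mu_i^{k_i})_i$ and*

$$
Q(x)=\min_v\mathcal E(x,v),\qquad
J^\circ_{\mathbf k}=\min\sum_{i<M}c_i^\epsilon(z_i,z_{i+1})\ge0.
$$

*The last minimum is over centered Gaussian sequences with $\operatorname{Cov}x_i=\Sigma_i^{k_i}$.*

This also covers the momentum model with arbitrary times, since Assumption A then holds for some $\kappa$. In that model, $Q$ is the energy of the natural cubic spline. With $h_i=t_{i+1}-t_i$,

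$$
Q(x)=\sum_{1<i,j<M}(R^{-1})_{ij}\langle g_i,g_j\rangle,\qquad
g_i=\frac{x_{i+1}-x_i}{h_i}-\frac{x_i-x_{i-1}}{h_{i-1}}, \tag{5}
$$

where $R$ is symmetric tridiagonal with $R_{ii}=(h_{i-1}+h_i)/3$ and $R_{i,i+1}=h_i/6$ (Green and Silverman, 1994, Theorem 2.1).

### 2.3 Transport with Local Costs

Consider a directed graph with $M$ layers and rational costs on arcs between consecutive layers. Each node of layer $i$ carries a label of snapshot $i$. Suppose every sequence $\mathbf k$ is spelled by some path, and let $\widetilde J_{\mathbf k}$ be the least cost of such a path. We use a familiar fact about structured transport (cf. Altschuler and Boix-Adserà, 2023).

**Proposition 2.** *A plan minimizing $\sum_{\mathbf k}\lambda_{\mathbf k}\widetilde J_{\mathbf k}$, with at most $MN$ nonzero entries, can be found in time polynomial in $L$ and the bit size of the graph.*

Call a cost *$w$-local* if it is a sum of terms, each depending on at most $w$ consecutive labels. For $w\ge2$, such a cost is represented by a graph with at most $MN^w$ arcs, whose nodes record the last $w-1$ labels.

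## 3 Fast Interpolation of Many Snapshots

All our algorithms have the following form. Proofs are in Appendix A.

> **Algorithm 1.**
> 1. Construct a layered graph whose cost $\widetilde J_{\mathbf k}$ approximates $J_{\mathbf k}$, up to a constant independent of $\mathbf k$.
> 2. Compute a sparse optimal plan for $\widetilde J$ by Proposition 2.
> 3. Return this plan. Forming its feedback policy requires at most $MN$ full-length Gaussian bridges.

### 3.1 Wasserstein Splines and Tied Mixtures

Let $T_j$ be the Chebyshev polynomial of degree $j$.

**Theorem 1.** *Consider the momentum model with arbitrary times, any $\epsilon\ge0$, and tied covariances. For every integer $w\ge3$, a $w$-local cost yields, in time $\operatorname{poly}(L,N^w)$, a plan with*

$$
J(\lambda)\le\frac{T_{w-2}(2)+1}{T_{w-2}(2)-1}\,J_{\mathrm{OT}}.
$$

Since $T_j(2)\ge(2+\sqrt3)^j/2$, a window of length $O(\log(1/\delta))$ gives a factor $1+\delta$. This length does not depend on the data, the dimension, or the times.

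### 3.2 Arbitrary Covariances and General Dynamics

When covariances depend on labels, $J^\circ_{\mathbf k}$ must also be localized. We do this by adding independent Gaussian processes, each supported on a short time window.

Fix an integer $w\ge1$. For $i=aw+j$ with $0\le j<w$, put $s=j/w$ and

$$
\chi_{a,i}=\frac{1-s^2}{1+s^2},\qquad \chi_{a+1,i}=\frac{2s}{1+s^2},
$$

and let all other $\chi_{b,i}$ vanish. This parametrizes quarter circles at speed at most $2$, so

$$
\sum_a\chi_{a,i}^2=1,\qquad \sum_a(\chi_{a,i+1}-\chi_{a,i})^2\le4/w^2. \tag{6}
$$

Define the *tapered bridge cost*

$$
S_a(\mathbf k)=\min\sum_{i<M}c_i^{\epsilon\chi_{a,i+1}^2}(y_i,y_{i+1}).
$$

Here $y$ ranges over centered Gaussian sequences whose observed blocks have covariances $\chi_{a,i}^2\Sigma_i^{k_i}$, with $y_i=0$ whenever $\chi_{a,i}=0$. Thus $S_a$ depends on fewer than $2w$ consecutive labels.

**Proposition 3.** *Under Assumption A, every label sequence satisfies*

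$$
J^\circ_{\mathbf k}\le\sum_aS_a(\mathbf k)\le J^\circ_{\mathbf k}+\frac{8\kappa^2\ell}{w^2}\big(J^\circ_{\mathbf k}+V_{\mathbf k}\big).
$$

The components need not be separated or well conditioned, and their covariances need not commute.

**Theorem 2.** *Under Assumption A, the following hold with constants depending only on $\kappa$ and $\ell$.*

*(a) For tied covariances, a plan with $J(\lambda)\le(1+\delta)J_{\mathrm{OT}}$ can be found in time $\operatorname{poly}(L)\,N^{O(\log(1/\delta))}$.*

*(b) For arbitrary covariances, a plan with $J(\lambda)\le J_{\mathrm{OT}}+\delta(J_{\mathrm{OT}}+V)$ can be found in time $\operatorname{poly}(L)\,N^{O(\delta^{-1/2})}$.*

In low dimension, the graph can instead record rounded moments of the hidden state.

**Theorem 3.** *Under Assumption A with $n,\kappa,\ell$ fixed, both guarantees of Theorem 2 can be achieved in time $\operatorname{poly}(L,1/\delta)$.*

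### 3.3 Lower Bounds

The Exponential Time Hypothesis (ETH) states that 3-SAT on $\nu$ variables has no $O(2^{c\nu})$-time algorithm for some $c>0$ (Impagliazzo et al., 2001). Gap-ETH states the same for distinguishing satisfiable formulas with $O(\nu)$ clauses from those in which every assignment violates some fixed fraction of the clauses (Dinur, 2016; Manurangsi and Raghavendra, 2017).

In the next two theorems, the dynamics are the momentum model with $t_i=i$ and $\epsilon=0$. The dimension is part of the input, and algorithms are deterministic. The bounds apply both to finding a plan and to estimating $J_{\mathrm{OT}}$.

**Theorem 4.** *Let the snapshots be point clouds.*

*(a) Solving (2) exactly is NP-hard, even with two equally weighted points per snapshot.*

*(b) Under ETH, there is $c>0$ such that, for every sufficiently small fixed $\delta$, no algorithm achieves error $\delta J_{\mathrm{OT}}$ in time $O(L^{c\log(1/\delta)})$.*

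**Theorem 5.** *Let the snapshots be mixtures of centered Gaussians, and require error $\delta(J_{\mathrm{OT}}+V)$.*

*(a) Under Gap-ETH, there is $c>0$ such that, for every sufficiently small fixed $\delta$, no algorithm runs in time $O(L^{c/\sqrt\delta})$.*

*(b) Even for $N=36$, no algorithm runs in time $\operatorname{poly}(L,1/\delta)$ unless $\mathrm P=\mathrm{NP}$. Under ETH, none runs in time $\operatorname{poly}(L)\,2^{O(\delta^{-1/2+\beta})}$ for any fixed $\beta\in(0,1/2)$.*

**Corollary 1.** *Theorems 4(b) and 5 also hold for each fixed rational $\epsilon>0$, with point clouds replaced by mixtures with identity covariances.*

The last result explains the form of the error in Theorem 2(b).

**Theorem 6.** *For time-varying systems satisfying Assumption A with absolute constants, deciding whether $J_{\mathrm{OT}}=0$ is NP-hard. This holds with $\epsilon=0$, $N=36$, and diagonal covariances. Hence no finite approximation ratio is achievable in polynomial time for this class unless $\mathrm P=\mathrm{NP}$.*

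## 4 Related Work

Program (2) and its feedback policy are due to Rapakoulias et al. (2025). Ganguly et al. (2026) and Huang (2026) study how the two-marginal construction differs from the unrestricted bridge. Our question concerns the cost of solving (2) as the number of marginals grows.

Benamou et al. (2019) compute splines using finite differences and phase-space discretization. Their three-point cost corresponds to $w=3$ in Theorem 1. Chewi et al. (2021) obtain fast interpolants from consecutive optimal transport plans, without minimizing the spline energy. Chen et al. (2023) train neural momentum bridges, and Hong et al. (2025) use message passing in phase space. Theorem 3 builds on the phase-space idea. To our knowledge, no earlier approximation scheme for (2) is polynomial in $M$, $N$ and $d$ together.

Transport with costs of bounded treewidth is tractable (Haasler et al., 2021; Altschuler and Boix-Adserà, 2023), but the interaction graph of (5) is complete. Altschuler and Boix-Adserà (2021, 2022) prove hardness for other multi-marginal costs, including barycenters. Their general reduction loses a polynomial factor in accuracy. For fixed accuracy, we instead construct hard instances with known marginals.

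Several ingredients are borrowed:

- Polynomial approximation of the inverse of a band matrix is due to Demko et al. (1984).
- Proposition 3 adapts the IMS localization formula (Cycon et al., 1987).
- Lemma 2 uses the random color permutations of zero-knowledge proofs (Goldreich et al., 1991), with local masking in the spirit of Dwork et al. (1992).
- Lemma 4 uses the semidefinite value of an odd cycle (Delorme and Poljak, 1993).

## 5 Examples

**Short windows.** Theorem 1 gives the following guarantees.

| Window $w$ | 3 | 4 | 5 | 6 |
|---|---|---|---|---|
| Approximation factor | $3$ | $4/3$ | $27/25$ | $49/48$ |

For 50 tied mixtures with five components each, a program with at most $50\cdot5^5=156{,}250$ variables is within 8% of the program with $5^{50}$ variables.

**Pairs do not suffice.** Take the uniform laws on $\{\pm1\}$, $\{0\}$, $\{\pm1\}$ at times $1,2,3$, with $\epsilon=0$. Straight trajectories cost $0$, and trajectories that turn back cost $6$. Every 2-local cost gives these two plans the same value.

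**Longer windows.** Let $M=w+1$ with $w\ge2$. Give the first and last snapshots two equally weighted labels, and every other snapshot one. Every $w$-local cost is then constant over plans. Encode one equality test between the endpoint labels. Lemma 3 makes the worst plan exceed the optimum by at least $C^{-w}J_{\mathrm{OT}}$. Lemma 4 makes it exceed the optimum by at least $c(J_{\mathrm{OT}}+V)/w^2$. Here $c,C>0$ are absolute constants. For local costs, the orders of our window lengths are therefore necessary without any complexity hypothesis.

## 6 Conclusion and Limitations

At fixed accuracy, program (2) can be approximated in polynomial time, with exact marginals, in the settings of Theorems 1 and 2. Under the stated hypotheses, the optimal exponent is $\Theta(\log(1/\delta))$ for point clouds and tied mixtures. It is $\Theta(\delta^{-1/2})$ for arbitrary covariances with error $\delta(J_{\mathrm{OT}}+V)$.

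For mixtures, our benchmark is (2), which is in general only an upper bound on (1). Theorem 6 uses time-varying dynamics, and we do not know whether $V$ can be removed for the momentum model itself. The constants in Theorems 2 and 3 are not optimized, and we report no numerical experiments.

## References

- J. Altschuler and E. Boix-Adserà (2021). Hardness results for multimarginal optimal transport problems. *Discrete Optim.* 42.
- J. Altschuler and E. Boix-Adserà (2022). Wasserstein barycenters are NP-hard to compute. *SIAM J. Math. Data Sci.* 4.
- J. Altschuler and E. Boix-Adserà (2023). Polynomial-time algorithms for multimarginal optimal transport problems with structure. *Math. Program.* 199.
- J.-D. Benamou, T. Gallouët, and F.-X. Vialard (2019). Second-order models for optimal transport and cubic splines on the Wasserstein space. *Found. Comput. Math.* 19.
- A. Bogdanov, K. Obata, and L. Trevisan (2002). A lower bound for testing 3-colorability in bounded-degree graphs. *FOCS*.
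- T. Chen, G.-H. Liu, M. Tao, and E. Theodorou (2023). Deep momentum multi-marginal Schrödinger bridge. *NeurIPS*.
- Y. Chen, G. Conforti, and T. Georgiou (2018). Measure-valued spline curves: an optimal transport viewpoint. *SIAM J. Math. Anal.* 50.
- Y. Chen, G. Conforti, T. Georgiou, and L. Ripani (2019). Multi-marginal Schrödinger bridges. *Geometric Science of Information*.
- S. Chewi, J. Clancy, T. Le Gouic, P. Rigollet, G. Stepaniants, and A. Stromme (2021). Fast and smooth interpolation on Wasserstein space. *AISTATS*.
- H. Cycon, R. Froese, W. Kirsch, and B. Simon (1987). *Schrödinger Operators*. Springer.
- C. Delorme and S. Poljak (1993). Laplacian eigenvalues and the maximum cut problem. *Math. Program.* 62.
- S. Demko, W. Moss, and P. Smith (1984). Decay rates for inverses of band matrices. *Math. Comp.* 43.
- I. Dinur (2007). The PCP theorem by gap amplification. *J. ACM* 54.
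- I. Dinur (2016). Mildly exponential reduction from gap-3SAT to polynomial-gap label-cover. *ECCC* TR16-128.
- C. Dwork, U. Feige, J. Kilian, M. Naor, and S. Safra (1992). Low communication 2-prover zero-knowledge proofs for NP. *CRYPTO*.
- S. Ganguly, G. Rapakoulias, and P. Tsiotras (2026). Lifted Schrödinger bridges for Gaussian mixture endpoints: projection gaps and path-space obstructions. arXiv:2605.24795.
- O. Goldreich, S. Micali, and A. Wigderson (1991). Proofs that yield nothing but their validity. *J. ACM* 38.
- P. Green and B. Silverman (1994). *Nonparametric Regression and Generalized Linear Models*. Chapman & Hall.
- M. Grötschel, L. Lovász, and A. Schrijver (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.
- I. Haasler, R. Singh, Q. Zhang, J. Karlsson, and Y. Chen (2021). Multi-marginal optimal transport and probabilistic graphical models. *IEEE Trans. Inf. Theory* 67.
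- W. Hong, Y. Shi, and J. Niles-Weed (2025). Trajectory inference with smooth Schrödinger bridges. *ICML*.
- H. Huang (2026). When are lifted Schrödinger bridges between Gaussian mixtures optimal? Sharp asymptotics and two-sided bounds. arXiv:2612.19588.
- R. Impagliazzo, R. Paturi, and F. Zane (2001). Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63.
- J. Lehec (2013). Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Stat.* 49.
- P. Manurangsi and P. Raghavendra (2017). A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*.
- C. Papadimitriou and M. Yannakakis (1991). Optimization, approximation, and complexity classes. *J. Comput. Syst. Sci.* 43.
- G. Rapakoulias, A. R. Pedram, F. Liu, L. Zhu, and P. Tsiotras (2025). Go with the flow: fast diffusion for Gaussian mixture models. *NeurIPS*; arXiv:2412.09059.

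---

# Supplementary Material

Sections A.1–A.6 prove the preliminary statements and the algorithmic results. Sections A.7–A.10 prove the lower bounds.

## A Proofs

### A.1 Proof of Proposition 1

Each index lies in between $1$ and $\ell$ blocks of length $\ell$. Assumption A therefore gives

$$
\frac{\mathcal E(z)}{4\kappa}\le\sum_i|z_i|^2\le\kappa\ell\Big(\sum_i|x_i|^2+\mathcal E(z)\Big). \tag{7}
$$

For a controlled process, write $z_i=z_{t_i}$. The residual $z_{i+1}-\Phi_iz_i$ is the sum of an $\mathcal N(0,\epsilon G_i)$ noise term and a control term. The squared $G_i^{-1}$-norm of the control term is at most $\int_{t_i}^{t_{i+1}}|u|^2$. Hence

$$
\sqrt{\mathbb E\,\mathcal E(z)}\le\Big(\mathbb E\int|u|^2\Big)^{1/2}+\sqrt{\epsilon nM}, \tag{8}
$$

and finite energy implies that every $z_i$ is square integrable.

Fix the joint law of $(z_i,z_{i+1})$. If $\epsilon=0$, the least energy that realizes it is $\mathbb E\,e_i$. If $\epsilon>0$, the least energy is

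$$
2\epsilon\,\mathbb E\,\mathrm{KL}\big(\operatorname{Law}(z_{i+1}\mid z_i)\,\big\|\,\mathcal N(\Phi_iz_i,\epsilon G_i)\big).
$$

This follows from data processing and Föllmer's entropy formula (see Lehec, 2013). That formula states that relative entropy with respect to Wiener measure is half the least energy of an adapted drift producing the given law. Equality is reached by reweighting Wiener measure by a function of $z_{i+1}$.

Replace the sequence by a Gaussian sequence with the same first two moments. This preserves the prescribed marginals and $\mathbb E\,e_i$, and does not decrease conditional entropy. For a Gaussian pair, the displayed energy equals $c_i^\epsilon$. Consistent pair laws can be concatenated into a Markov chain, so $J_{\mathbf k}=\inf\sum_ic_i^\epsilon$. Separating the means gives the stated decomposition. Nonnegativity and attainment follow from the next lemma. ∎

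**Lemma 1.** *Let $z$ be a centered Gaussian sequence with $\operatorname{Cov}x_i\preceq\Sigma_i^{k_i}$, and let $0\le\eta_i\le\epsilon$. Each $c_i^{\eta_i}$ is a nonnegative, convex, lower semicontinuous function of the joint covariance, and*

$$
\sum_i\mathbb E|z_i|^2\le2\kappa\ell\Big(\sum_ic_i^{\eta_i}+V_{\mathbf k}\Big). \tag{9}
$$

*Proof.* The matrix $\operatorname{Cov}(z'\mid z)$ is the least of the matrices $\operatorname{Cov}(z'-Hz)$ in the semidefinite order. Its negative log-determinant is thus a supremum of convex lower semicontinuous functions.

For $\eta>0$, let $s_1,\dots,s_n$ be the eigenvalues of $(\eta G_i)^{-1}\operatorname{Cov}(z'-\Phi_iz)$. Then

$$
c_i^\eta\ge\eta\sum_j(s_j-\log s_j-1)\ge\max\{0,\ \tfrac12\mathbb E\,e_i-\eta n\},
$$

where we used $\log s\le s/2$. The outer inequality also holds for $\eta=0$. Now apply (7). ∎

The lemma also shows that $S_a(\mathbf k)$ can be computed to error $\zeta$ in time $\operatorname{poly}(L,w,\log(1/\zeta))$. Restrict each observed block to the range of its covariance. Independent blocks, with identity covariances for the hidden ones, then give a strictly feasible point. Its cost and (9) confine a minimizer to a ball whose radius has polynomial bit length. By convexity, shrinking the feasible set exponentially slightly toward that point changes the value by at most $\zeta/2$. It also keeps the log-determinants away from their singularities. The ellipsoid method now applies (Grötschel et al., 1988). The same argument computes the minimum of $c_i^\epsilon$ over pairs with two prescribed covariances.

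### A.2 Proof of Proposition 2

Minimize cost over unit flows from the first layer to the last. Require the flow through the nodes of layer $i$ with label $k$ to equal $\alpha_i^k$.

Every plan gives such a flow by using cheapest paths. Conversely, a flow decomposes into at most as many paths as there are arcs. These paths define a plan whose $\widetilde J$-cost is no larger than the cost of the flow. The optimal values therefore agree.

Finally, optimize the weights of the resulting paths subject to the at most $MN$ marginal equations, and take a basic solution. ∎

### A.3 Proof of Theorem 1

Let $D$ be the diagonal part of $R$. In each row of $D^{-1}R$, the off-diagonal entries sum to at most $1/2$. Thus $D^{-1/2}RD^{-1/2}$ has spectrum in $[1/2,3/2]$. Set

$$
\theta=\frac1{T_{w-2}(2)},\qquad p(s)=\frac{1-\theta\,T_{w-2}(2-2s)}{s}.
$$

Then $p$ is a polynomial of degree $w-3$, and $|sp(s)-1|\le\theta$ on $[1/2,3/2]$.

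Define $Q_w$ by replacing $R^{-1}$ in (5) with $p(D^{-1}R)D^{-1}$. The spectral theorem gives

$$
(1-\theta)Q\le Q_w\le(1+\theta)Q.
$$

The new matrix has bandwidth $w-3$, and $g_i$ involves only $x_{i-1},x_i,x_{i+1}$. Hence $Q_w(\mu_{\mathbf k})$ is $w$-local. A plan that minimizes it is within a factor $(1+\theta)/(1-\theta)$ of optimal for $Q$. For tied covariances, $J^\circ_{\mathbf k}$ is a nonnegative constant, so the same factor holds for $J$. ∎

### A.4 Proof of Proposition 3

*First inequality.* Take independent minimizers $y^a$ of the tapered problems, and put $z=\sum_ay^a$. By (6), the observed block of $z_i$ has covariance $\Sigma_i^{k_i}$. Independence and centering give

$$
\mathbb E\,e_i(z_i,z_{i+1})=\sum_a\mathbb E\,e_i(y_i^a,y_{i+1}^a).
$$

This suffices if $\epsilon=0$. Otherwise, for each $a$ with $\chi_{a,i+1}>0$, put $\Gamma_a=\chi_{a,i+1}^{-2}\operatorname{Cov}(y^a_{i+1}\mid y^a_i)$. Conditioning on more variables reduces a Gaussian conditional covariance, so

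$$
\operatorname{Cov}(z_{i+1}\mid z_i)\succeq\operatorname{Cov}\big(z_{i+1}\mid(y_i^a)_a\big)=\sum_a\chi_{a,i+1}^2\Gamma_a.
$$

Monotonicity and concavity of $\log\det$ now give

$$
c_i^\epsilon(z_i,z_{i+1})\le\sum_ac_i^{\epsilon\chi_{a,i+1}^2}(y_i^a,y_{i+1}^a).
$$

Summing over $i$ proves the claim.

*Second inequality.* Let $z$ attain $J^\circ_{\mathbf k}$, and use the feasible sequences $y_i^a=\chi_{a,i}z_i$. We have

$$
\operatorname{Cov}(y_{i+1}^a\mid y_i^a)\succeq\chi_{a,i+1}^2\operatorname{Cov}(z_{i+1}\mid z_i).
$$

Hence the nonquadratic terms, summed over $a$, are at most those of $z$. Expanding the quadratic terms gives the identity

$$
\sum_ae_i(y_i^a,y_{i+1}^a)=e_i(z_i,z_{i+1})+\sum_a(\chi_{a,i+1}-\chi_{a,i})^2\;z_{i+1}^{\mathsf T}G_i^{-1}\Phi_iz_i.
$$

By (6) and Assumption A, the last term is at most $2\kappa w^{-2}(|z_i|^2+|z_{i+1}|^2)$. Take expectations, sum over $i$, and apply (9). ∎

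### A.5 Proof of Theorem 2

We first localize $Q$. Fix $x$ and let $v^*$ minimize $\mathcal E(x,\cdot)$. By orthogonality and (7),

$$
\mathcal E(x,v)=Q(x)+\mathcal E(0,v-v^*),\qquad
\frac{|v|^2}{\kappa\ell}\le\mathcal E(0,v)\le4\kappa|v|^2. \tag{10}
$$

For each $i$, choose a block $I\ni i$ of length $\ell$. Let $v^I$ minimize $\mathcal E_I(x,\cdot)$, and put $v_i^0=v_i^I$. Assumption A and orthogonality on $I$ give

$$
|v_i^0-v_i^*|^2\le\kappa\,\mathcal E_I(0,v^I-v^*)\le\kappa\,\mathcal E_I(x,v^*).
$$

Each term of $\mathcal E$ is counted for at most $2\ell$ indices $i$, so

$$
|v^0-v^*|^2\le2\kappa\ell\,Q(x). \tag{11}
$$

Now iterate $v^{j+1}=v^j-(8\kappa)^{-1}\nabla_v\mathcal E(x,v^j)$. By (10), each step contracts the distance to $v^*$ by the factor $1-1/(4\kappa^2\ell)$. Therefore

$$
Q(x)\le\mathcal E(x,v^j)\le\Big(1+8\kappa^2\ell\,e^{-j/(2\kappa^2\ell)}\Big)Q(x).
$$

The entry $v_i^j$ depends only on snapshots within distance $j+\ell$ of $i$. With $j=O(\log(1/\delta))$, we obtain an $O(\log(1/\delta))$-local cost $\widetilde Q$ satisfying $Q\le\widetilde Q\le(1+\delta/2)Q$. For tied covariances, $J^\circ_{\mathbf k}$ is a nonnegative constant, so Proposition 2 proves (a).

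For (b), assume $V>0$, since otherwise (a) applies. Take $w=\lceil4\kappa\sqrt{\ell/\delta}\rceil$. Compute upper estimates $\widetilde S_a$ of the tapered costs, with total error at most $\delta V/2$ along each sequence. By Proposition 3, the $O(\delta^{-1/2})$-local cost $\widetilde J_{\mathbf k}=\widetilde Q(\mu_{\mathbf k})+\sum_a\widetilde S_a(\mathbf k)$ satisfies

$$
J_{\mathbf k}\le\widetilde J_{\mathbf k}\le J_{\mathbf k}+\tfrac\delta2(J_{\mathbf k}+V_{\mathbf k}+V). \tag{12}
$$

Averaging over an optimal plan for (2) shows that the optimal value for $\widetilde J$ is at most $J_{\mathrm{OT}}+\delta(J_{\mathrm{OT}}+V)$. The plan from Proposition 2 has true cost no larger than this. ∎

### A.6 Proof of Theorem 3

Constants here depend on $n,\kappa,\ell$, and we may take $\delta$ to be a power of two. We construct polynomially many candidates for the mean and covariance of each $z_i$.

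*Means.* For $x=\mu_{\mathbf k}$, round each coordinate of $v_i^*-v_i^0$ to a binary floating-point number with relative error at most $\delta$. These coordinates are rationals of bit length $\operatorname{poly}(L)$, so only polynomially many exponents occur. Since $v_i^0$ depends on $\ell$ labels, there are at most $N^\ell(\operatorname{poly}(L)/\delta)^n$ candidates for the rounded hidden mean. By (10) and (11), rounding increases the energy by at most $8\kappa^2\ell\delta^2Q$.

*Covariances.* This step is omitted for tied mixtures, so assume $V>0$. Let $z$ attain $J^\circ_{\mathbf k}$. A rescaled rational $LDL^{\mathsf T}$ factorization gives $x_i=F_i\xi_i$, where $F_i$ has full column rank and $\operatorname{Cov}\xi_i$ is diagonal with entries in $[1,4]$. Both matrices depend only on the label $k_i$. Write

$$
v_i=H_i\xi_i+\zeta_i,\qquad \zeta_i\sim\mathcal N(0,U_i)\text{ independent of }\xi_i.
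$$

Let $s_i$ be the least power of two with $s_i^2\ge\mathbb E|v_i|^2+V/M$. By (9), it has $\operatorname{poly}(L)$ possible values. Round $H_i$ to $\widetilde H_i$ on the grid $\delta s_i\mathbb Z$. Round $U_i$ symmetrically on the grid $\delta^2s_i^2\mathbb Z$ and add $n\delta^2s_i^2$ times the identity, obtaining $\widetilde U_i\succ U_i$. Replace $v_i$ by

$$
v_i+(\widetilde H_i-H_i)\xi_i+\zeta_i',
$$

where the $\zeta_i'\sim\mathcal N(0,\widetilde U_i-U_i)$ are fresh independent variables. For each label, the new covariance of $z_i$ belongs to an explicit list of $\operatorname{poly}(L)\,\delta^{-O(n^2)}$ matrices.

This replacement is a shear of determinant one followed by the addition of independent noise. It therefore does not decrease $\det\operatorname{Cov}(z_{i+1}\mid z_i)$. Its total squared $L^2$ size is at most $C\delta^2\sum_is_i^2$. By (7), (9) and Cauchy–Schwarz, the cost rises by at most $C\delta(J^\circ_{\mathbf k}+V_{\mathbf k}+V)$.

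*The graph.* A node records a label, a candidate mean and a candidate covariance. An arc costs $e_i$ of the two means, plus the least $c_i^\epsilon$ of a centered pair with the two covariances. Compute the second term from above, to error $\delta V/M$. Since pair laws concatenate, every path spelling $\mathbf k$ costs at least $J_{\mathbf k}$. The rounding above gives (12) after $\delta$ is divided by a constant. For tied mixtures, use the mean term alone to get the multiplicative bound. Proposition 2 completes the proof. ∎

### A.7 Hard Instances with Known Marginals

We use three standard facts. There are constants $\Delta\ge2$ and $\gamma>0$ for which they hold on graphs with $m$ edges and maximum degree at most $\Delta$. The *gap problem* is to distinguish 3-colorable graphs from graphs in which every 3-coloring has at least $\gamma m$ monochromatic edges.

- **(F1)** Under ETH, 3-colorability has no $O(2^{c_0m})$-time algorithm for some $c_0>0$.
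- **(F2)** Under Gap-ETH, the same holds for the gap problem.
- **(F3)** The gap problem is NP-hard. Under ETH, it has no $2^{O(m^{1-\beta})}$-time algorithm for any $\beta\in(0,1)$.

These follow from sparsification (Impagliazzo et al., 2001), linear-size gap-preserving reductions (Papadimitriou and Yannakakis, 1991; Bogdanov et al., 2002), and the quasilinear PCP theorem (Dinur, 2007).

A transport instance must specify its marginals, and the reduction must do so without knowing a coloring. We therefore arrange that no single snapshot reveals anything about the coloring.

Give all labels of a snapshot equal weight. A *test* is a tuple $(i,j,f,g)$ with $i<j$, where $f$ and $g$ are functions of $k_i$ and $k_j$ respectively. A sequence *fails* the test if $f(k_i)\ne g(k_j)$. The test is *binary* if both functions take values in $\{\pm1\}$.

**Lemma 2.** *Given such a graph and an integer $q\ge1$, one can construct $M=10\Delta q$ label sets of size at most $N=36^{\lceil m/q\rceil}$, and at most $21\Delta m$ binary tests, in time $\operatorname{poly}(m,M,N)$, such that:*

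1. *if the graph is 3-colorable, some plan is supported on sequences that fail no test;*
2. *a sequence that fails $t$ tests yields a coloring with at most $\Delta t$ monochromatic edges.*

*Proof.* Introduce permutation variables $\pi_a,\pi_h,\sigma_{ah}\in S_3$ and color variables $y_a,y_{ah}\in\{1,2,3\}$, for vertices $a$, edges $h$, and incidences $a\in h$. An edge $h=\{a,b\}$ has five constraints:

$$
y_{ah}\ne y_{bh},\quad y_{ah}=\sigma_{ah}(y_a),\quad y_{bh}=\sigma_{bh}(y_b),\quad
\sigma_{ah}\pi_a=\pi_h,\quad\sigma_{bh}\pi_b=\pi_h.
$$

They have $6,18,18,36,36$ solutions respectively.

Greedily partition the edges into $2\Delta$ matchings. Split each matching into $q$ parts of at most $\lceil m/q\rceil$ edges, allowing empty parts. Create one snapshot for each part and each of the five constraint types. Its labels are the joint solutions of the corresponding constraints, which involve disjoint variables. An empty part gives a single label.

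For every two occurrences of a variable, add three binary tests comparing the bits of its value. There are $14m$ occurrences, and each variable occurs at most $\Delta$ times. This gives at most $21\Delta m$ tests.

Suppose $c$ is a proper coloring. Choose all $\pi_a$ and $\pi_h$ independently and uniformly, and set

$$
\sigma_{ah}=\pi_h\pi_a^{-1},\qquad y_a=\pi_a(c_a),\qquad y_{ah}=\pi_h(c_a).
$$

All constraints and tests hold. The pair $(y_{ah},y_{bh})$ is uniform among pairs of distinct colors. The pairs $(y_a,\sigma_{ah})$ and $(\pi_a,\pi_h)$ are each uniform on their product sets. Thus every constraint sees a uniform solution. Distinct edges of a matching use independent permutations, so every snapshot has a uniform label. This proves the first claim.

If $t$ tests fail, at most $t$ variables have disagreeing copies. These affect at most $\Delta t$ edges. Color $a$ by $c_a=\pi_a^{-1}(y_a)$, using any copies. On every unaffected edge, $\pi_h(c_a)=y_{ah}\ne y_{bh}=\pi_h(c_b)$. ∎

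### A.8 Encoding Tests in Means and in Covariances

Consider the momentum model with $t_i=i$ and $\epsilon=0$. Write $Q(x)=\sum_{i,j}K_{ij}\langle x_i,x_j\rangle$. By Proposition 1, $J_{\mathbf k}$ is the minimum of $\mathbb E\,Q(x)$ over couplings of the selected components. We claim that

$$
0\preceq K\preceq48I,\qquad |K_{ij}|\ge4^{-|i-j|}. \tag{13}
$$

By (5), $K=P^{\mathsf T}R^{-1}P$, where $P$ takes second differences. The first claim follows from $\|P\|\le4$ and $R\succeq I/3$.

For the second, let $Z$ be the adjacency matrix of the path on the interior indices. Then $R^{-1}=\frac32\sum_{s\ge0}(-Z/4)^s$. Hence $(R^{-1})_{pp'}$ has sign $(-1)^{p-p'}$ and magnitude at least $4^{-|p-p'|}$. A nonzero $P_{pi}$ has sign $-(-1)^{p-i}$ and magnitude at least one. All contributions to $K_{ij}$ therefore have the same sign. Keeping the interior indices nearest to $i$ and $j$ proves (13).

In both lemmas below, the data are rational and computable in polynomial time. So is the constant $J_0$, which does not depend on $\mathbf k$.

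**Lemma 3.** *Any family of $T$ tests can be encoded by point clouds so that*

$$
J_{\mathbf k}=J_0+\#\{\text{tests failed by }\mathbf k\}\le48\cdot16^MT.
$$

*Proof.* Give each test $(i,j,f,g)$ its own orthonormal coordinate vectors $b_y$, one for each value $y$ of $f$ or $g$. In these coordinates, put

$$
\mu_i^k=b_{f(k)},\qquad \mu_j^k=-\frac{b_{g(k)}}{2K_{ij}},
$$

and put zero at all other snapshots. The test contributes

$$
K_{ii}+\frac{K_{jj}}{4K_{ij}^2}-\mathbf 1\{f(k_i)=g(k_j)\}
$$

to $Q$. The upper bound follows from (13). ∎

**Lemma 4.** *Any family of $T$ binary tests can be encoded by centered Gaussian mixtures so that $V\le512MT$, $J_{\mathbf k}\le48V$, and*

$$
J_{\mathbf k}=J_0+\sum_{\tau\text{ failed by }\mathbf k}4r_\tau\sin^2\frac{\pi}{2r_\tau},
$$

*where $r_\tau=j-i+1$ for $\tau=(i,j,f,g)$. In particular, each failed test adds at least $4/M$.*

*Proof.* For a test $\tau=(i,j,f,g)$, form a cycle on the times $i,\dots,j$. Its edges are $\{p,p+2\}$ for $i\le p\le j-2$, a first edge $\{i,i+1\}$, and a last edge $\{j-1,j\}$. If $j=i+1$, the first and last edges are parallel. The cycle has length $r=r_\tau$.

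Give every edge of every such cycle its own coordinate. For $i\le p\le j$, define a vector $b_{\tau p}$ supported on the two edges at $p$, as follows. In the coordinate of an edge $\{p,p'\}$ with $p<p'$, the vector $b_{\tau p}$ has entry $1$ and $b_{\tau p'}$ has entry $-1/K_{pp'}$. Then multiply the entry of $b_{\tau i}$ on the first edge by $f(k_i)$, and the entry of $b_{\tau j}$ on the last edge by $g(k_j)$.

Each $b_{\tau p}$ depends only on $k_p$. Its squared norm is independent of labels and, by (13), is at most $512$. Set

$$
\Sigma_p^{k_p}=\sum_\tau b_{\tau p}b_{\tau p}^{\mathsf T}.
$$

The bounds on $V$ and $J_{\mathbf k}$ follow.

Different tests use disjoint coordinates. Any coupling can therefore be written as $x_p=\sum_\tau b_{\tau p}\xi_{\tau p}$ with standard normal coefficients, and

$$
\mathbb E\,Q(x)=J_0+\sum_\tau\ \sum_{\text{edges }h=\{p,p'\}}\mathbb E(\xi_{\tau p}-s_h\xi_{\tau p'})^2,
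\qquad J_0=\sum_pK_{pp}\operatorname{tr}\Sigma_p^{k_p}-2\sum_\tau r_\tau.
$$

Here $s_h=f(k_i)$ on the first edge, $s_h=g(k_j)$ on the last edge, and $s_h=1$ otherwise.

If a test passes, the product of its signs is $1$. Its contribution then vanishes when all its coefficients are suitably signed copies of one normal variable.

If it fails, relabeling and sign changes turn its quadratic form into

$$
\sum_{p=1}^r(\xi_p-\xi_{p+1})^2,\qquad \xi_{r+1}=-\xi_1.
$$

The least eigenvalue of this form is $4\sin^2(\pi/2r)$, so its expectation is at least $4r\sin^2(\pi/2r)$. Equality holds for $\xi_p=\cos(\pi p/r)\,\xi+\sin(\pi p/r)\,\xi'$, with $\xi,\xi'$ independent standard normals.

Independent choices for different tests attain all these minima together and give the prescribed marginals. Finally, $\sin(\pi/2r)\ge1/r$ and $r\le M$. ∎

### A.9 Proofs of Theorems 4 and 5 and Corollary 1

In these instances, the cost of an explicitly listed plan can be evaluated from Lemma 3 or Lemma 4. It therefore suffices to treat estimation of the value.

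*Theorem 4(a).* Given a graph on $M$ vertices, use the labels $\{\pm1\}$ and one test $k_i=-k_j$ for each edge. For every $\mathbf k$, the equal mixture of $\mathbf k$ and $-\mathbf k$ is a plan. By Lemma 3, $J_{\mathrm{OT}}-J_0$ is the least number of uncut edges. Computing it solves Max-Cut.

*Theorem 4(b).* Apply Lemma 2, and merge all tests between the same two snapshots into one test. At most $M^2$ tests remain, each taking at most $2N$ values. Apply Lemma 3. A 3-colorable graph gives $J_{\mathrm{OT}}=J_0$, and any other graph gives $J_{\mathrm{OT}}\ge J_0+1$. Error $\delta J_{\mathrm{OT}}$ separates these cases whenever

$$
48\cdot16^MM^2\delta\le1/4.
$$

For small fixed $\delta$, the largest admissible $q=M/(10\Delta)$ is of order $\log(1/\delta)$. The input size and construction time are at most $C_q2^{Cm/q}$, with $C$ absolute. An $O(L^{c\log(1/\delta)})$-time algorithm would thus decide 3-colorability in time $O(2^{C'(c+1/q)m})$, with $C'$ independent of $\delta$. For small $c$ and $\delta$, this contradicts (F1).

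*Theorem 5.* Apply Lemmas 2 and 4 to the gap problem. The two cases give

$$
J_{\mathrm{OT}}=J_0\qquad\text{and}\qquad J_{\mathrm{OT}}\ge J_0+\frac{4\gamma m}{\Delta M}.
$$

In both cases, $J_{\mathrm{OT}}+V\le C\Delta Mm$. Error $\delta(J_{\mathrm{OT}}+V)$ therefore separates them whenever $\delta\le c_1/q^2$, where $c_1>0$ depends only on $\Delta$ and $\gamma$.

For (a), take $q=\lfloor\sqrt{c_1/\delta}\rfloor$. The input size and construction time are again at most $C_q2^{Cm/q}$, and the preceding argument contradicts (F2).

For (b), take $q=m$ and $\delta=c_1/m^2$. Then $N=36$ and $L=\operatorname{poly}(m)$. The two proposed running times become $\operatorname{poly}(m)$ and $2^{O(m^{1-2\beta})}$, which (F3) excludes under the respective hypotheses.

*Corollary 1.* Replace each component $\mathcal N(\mu,\Sigma)$ by $\mathcal N(s\mu,s^2\Sigma+I)$. Let $J'_{\mathbf k}$ be the resulting cost at noise level $\epsilon$. We claim that

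$$
\Big|\sqrt{J'_{\mathbf k}}-s\sqrt{J_{\mathbf k}}\Big|\le C_\epsilon\sqrt{dM}. \tag{14}
$$

For the upper bound, scale an optimal noiseless Gaussian sequence by $s$, and add an independent standard normal vector to each state. The quadratic cost becomes $s^2J_{\mathbf k}+O(dM)$. All conditional covariances are at least $I$, so the remaining terms are at most $C_\epsilon dM$.

For the lower bound, take any feasible noisy process. On an enlarged probability space, write its observed values as $x_i=sx_i^0+\xi_i$, where $x_i^0$ has the original component law and $\xi_i\sim\mathcal N(0,I)$. By (13),

$$
s\sqrt{J_{\mathbf k}}\le\sqrt{\mathbb E\,Q(x)}+\sqrt{48dM}.
$$

Since $Q\le\mathcal E$, inequality (8) proves (14).

The new total variance is $s^2V+O_\epsilon(dM)$. Choose an integer $s$ with $O_\epsilon(M+\log L)$ bits, large enough that after division by $s^2$ all errors are below a small fixed fraction of the gaps above. The reductions then apply with slightly smaller constants. ∎

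### A.10 Proof of Theorem 6

Apply Lemma 2 with $q=m$. Move snapshot $i$ to time $3i$, and insert single-label snapshots at times $3i-2$ and $3i-1$.

Give each test $(i,j,f,g)$ its own planar subsystem. Define unit vectors $\theta_p$ by

$$
\theta_p=\begin{cases}(3/5,4/5),&p\in\{3i,3j\},\\ (0,1),&p\equiv2\pmod 3,\\ (1,0),&\text{otherwise.}\end{cases}
$$

Let $O_p$ be the rotation with first row $\theta_p$. Taking $B_t=I$ and a piecewise constant skew-symmetric $A_t$ realizes $\Phi_p=O_{p+1}O_p^{\mathsf T}$ and $G_p=I$. In the coordinates $\zeta_p=O_p^{\mathsf T}z_p$, we have

$$
e_p=|\zeta_{p+1}-\zeta_p|^2,\qquad x_p=\langle\theta_p,\zeta_p\rangle.
$$

Any three consecutive times observe both coordinate directions. Hence the direct sum of these subsystems satisfies Assumption A with $\ell=3$ and an absolute $\kappa$.

Prescribe centered components with diagonal covariances. In the coordinate of this test, the variance is $1+\frac{12}{25}f(k_i)$ at time $3i$, is $1+\frac{12}{25}g(k_j)$ at time $3j$, and is $1$ at every other time.

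The minimum in Proposition 1 is attained. So $J_{\mathbf k}=0$ exactly when each subsystem admits a random vector $\zeta$, constant in time, with these projected variances. Such a vector has unit coordinate variances, and its correlation must equal both $f(k_i)/2$ and $g(k_j)/2$. If all tests pass, independent Gaussian vectors with these correlations are feasible.

Thus $J_{\mathbf k}=0$ if and only if $\mathbf k$ fails no test. By Lemma 2, $J_{\mathrm{OT}}=0$ if and only if the graph is 3-colorable. ∎
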